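# The Optimal Trade-off Between Updates and Accuracy in Data-Selective Volterra Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-selective Volterra filters save computation by ignoring most of their samples. The data-selective Volterra normalized least-mean-square (DS-VNLMS) algorithm is known to be $l_2$-stable, but stability does not tell how much accuracy is lost or how the threshold should be chosen. In this paper, we determine, up to constant factors, the smallest error with which $D$ coefficients can be identified from $K$ samples using $M$ updates. For every symmetric log-concave noise, the answer is given by an explicit integral over the tail of the noise. First, we prove that no selection rule can do better. Then, we show that a DS-VNLMS algorithm with self-tuning thresholds attains this error without knowing the noise, provided that $M\gtrsim D\log^2(K/D)$. Moreover, if the noise distribution is known and $K/D$ is at least the squared number of taps, then $M\gtrsim D\log\log(K/D)$ is enough. This condition is sharp: under uniform noise, $\Theta(D\log\log(K/D))$ updates are necessary and sufficient to match the best estimator that uses all the data. The analysis does not assume independent regressors.

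## I. Introduction

Adaptive Volterra filters are a standard tool for the online identification of nonlinear systems [1]. They have many coefficients, so each update is expensive. Set-membership filtering [2] lowers this cost by updating only when the output error exceeds a threshold. Its Volterra form is the DS-VNLMS algorithm [3].

Sharafi and Maarefparvar [4], following the linear analysis in [5], proved that this algorithm is $l_2$-stable for every threshold. They also noted that the threshold balances performance against computation, and they recommended raising it when updates become infrequent. That rule is heuristic and needs the noise variance. It leaves open how accurate a filter can be when only $M$ of its $K$ iterations are updates, and which rule achieves that accuracy.

We answer both questions. Let $D$ be the number of coefficients, let $Q=K/D$, and let $s(p)$ be the reciprocal hazard rate of the noise magnitude at the level exceeded with probability $p$. Define

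$$\rho(K,M)=\left(\frac KD\int_{D/K}^{M/K}\frac{dp}{s^2(p)}\right)^{-1/2}.\tag{1}$$

For a bounded white input and any symmetric log-concave noise, we prove the following.

- No data-selective filter has an error of smaller order than $\rho$ (Theorem 1).
- One $l_2$-robust DS-VNLMS algorithm attains $\rho$ for all these noises when $M\gtrsim D\log^2Q$ (Theorem 2).
- If the noise distribution is known and $Q$ is at least the squared number of taps, then $\rho$ is attained when $M\gtrsim D\log\log Q$ (Theorem 3).
- The double logarithm is necessary. For uniform noise, we find the order of the number of updates needed for each error between order $1/Q$ and $1/\sqrt Q$ (Theorem 4).

All constants are independent of the memory length and of the noise distribution.

Earlier studies of data selection concern particular rules. Thresholds for a prescribed update rate are designed in [6]. Error bounds for censored LMS and RLS algorithms, with Gaussian noise and independent regressors, are given in [7].

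The closest optimality results use all the samples. Compton and Schramm [8] adapt to symmetric log-concave noise in linear regression, up to logarithmic factors, with a batch estimator. Wang and Gao [9] obtain constant factors for a scalar location. For $M=K$, (1) is an integral form of their quantile functional, and our weighting of thresholds parallels their weighting of quantiles. Neither work limits the number of updates. To our knowledge, the dependence on $M$ in (1) and the double-logarithmic law are new.

Several tools come from other areas. Theorem 1 uses Fisher-information arguments in the style of [10], [11], and it separates an irregular part of the noise, as [8] does in a different way. Double logarithms arise from asymmetric search in pricing [12], [13] and in self-directed learning [14]. Log-concave density updates are used for contextual search in [15].

Sections II and III present the model and the accuracy criterion. Section IV contains the lower bound, followed by the cases of unknown noise, known noise, and uniform noise. Examples are given in Section V, and Section VI concludes the paper.

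*Notation:* Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $I(\cdot\,;\cdot)$ is mutual information. Logarithms are natural. The positive constants $c,C$ may change from line to line. Unless otherwise stated, they depend only on the numbers $\kappa$ and $\varepsilon$ introduced below. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. The Volterra model

Consider a Volterra system of order $P\ge2$ and memory $N$, with $L=N+1$ taps. The input $x(k)$, $k\in\mathbb Z$, is i.i.d. and bounded. Its distribution is known and has at least $P+1$ support points. Let $\varphi_0=1,\varphi_1,\dots,\varphi_P$ be its orthonormal polynomials, bounded by $B\ge1$ on the support. The regressor $\mathbf x(k)$ has the $D=\binom{L+P}{P}$ entries

$$\prod_{l=0}^N\varphi_{a_l}(x(k-l)),\qquad a_0+\dots+a_N\le P.$$

These products span the same space as the Volterra monomials, so the desired signal is

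$$d(k)=\mathbf w_*^T\mathbf x(k)+n(k),\qquad k=0,\dots,K-1.$$

The noise is i.i.d. and independent of the input. It has an even log-concave density $f$ and variance $\sigma_n^2$.

Let $\mathcal F_k$ contain the inputs, the noise samples, and the random choices of the filter up to time $k$. Successive regressors are dependent, but $\mathbf x(k)$ is independent of $\mathcal F_{k-L}$. Also, $L^2\le2D$ and $\mathbb E(\mathbf v^T\mathbf x(k))^2=\|\mathbf v\|^2$. Thus, the squared coefficient error equals the excess mean-square error on a fresh input.

**Lemma 1 (Moments of the regressor).** *There is $\kappa\ge1$, depending only on $P$ and $B$, such that $\|\mathbf x(k)\|^2\le\kappa D$ and, for all $\mathbf v$ and $i\ge1$,*

$$\mathbb E(\mathbf v^T\mathbf x(k))^4\le\kappa\|\mathbf v\|^4,\qquad \mathbb E\big[(\mathbf x^T(k-i)\mathbf x(k))^2\mid\mathcal F_{k-L}\big]\le\kappa D.$$

*Proof.* Each entry is bounded by $B^P$, which gives the norm bound.

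For the fourth moment, we use Bonami's induction. Write $F=\mathbf v^T\mathbf x(k)=F_0+Z$, where $Z=\sum_{a\ge1}\varphi_a(x(k))F_a$ and no $F_a$ involves $x(k)$. Since $\mathbb EF_0^3Z=0$, we have $\mathbb EF^4\le\mathbb E[F_0^4+8F_0^2Z^2+3Z^4]$. Hence, in $L^4$ norms,

$$\|F\|_4^2\le\|F_0\|_4^2+4PB^2\sum_{a\ge1}\|F_a\|_4^2.$$

Repeating this for each delay gives $\|F\|_4^2\le(4PB^2)^P\|\mathbf v\|^2$.

Finally, write $\mathbf x^T(k-i)\mathbf x(k)=\sum_a\varphi_a(x(k))\varphi_a(x(k-i))S_a$. Here $S_a$ is the analogous sum over the delays $l\ge1$, with total degree at most $P-a$. Only the first factor involves $x(k)$, so averaging the square over $x(k)$ gives at most $S_0^2+B^2\sum_{a\ge1}S_a^2$. Repeating this with $x(k-1),\dots,x(k-N)$ gives at most $B^{2P}D$. ∎

## III. Accuracy criterion

A *data-selective filter* chooses a Borel set $\mathcal A_k\subset\mathbb R$ at each iteration. If $d(k)\in\mathcal A_k$, an *update* occurs and the filter records $Y_k=d(k)$. Otherwise, $Y_k$ is a blank symbol. The set $\mathcal A_k$ may be any measurable function of the input signal, an independent random seed, and $Y_0,\dots,Y_{k-1}$. The estimate $\widehat{\mathbf w}$ is computed from the input, the seed, and $Y=(Y_k)$.

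Thus, any use of $d(k)$ beyond the selection test counts as an update. Memory and computation are unrestricted. The filters constructed below also forget $\mathbf x(k)$ when they do not update.

Fix $\varepsilon\in(0,1/2]$ and assume $Q\ge16$. A filter *attains the error $r$ with $M$ updates* if it never updates more than $M$ times and

$$\mathbb P\big[\|\widehat{\mathbf w}-\mathbf w_*\|\le r\big]\ge1-\varepsilon\qquad\text{whenever }\|\mathbf w_*\|\le Q\sigma_n.$$

Our lower bounds use this requirement only for $\|\mathbf w_*\|\le\sigma_n$.

To describe the noise, let $T(\gamma)=\mathbb P[|n|>\gamma]$, let $q(p)$ be its inverse for $0<p\le1$, and set

$$s(p)=\frac{p}{2f(q(p))},\qquad J(a,b)=\int_a^b\frac{dp}{s^2(p)}.$$

Then $\rho^{-2}=QJ(1/Q,M/K)$.

By log-concavity, the hazard rate $f(t)/\mathbb P[n>t]$ is nondecreasing, and it bounds $|f'(t)|/f(t)$ for almost every $t>0$ in the support. It equals $1/s(p)$ at $t=q(p)$. Also, $f$ is nonincreasing on $[0,\infty)$. Therefore, $s(p)$ is nondecreasing, $s(p)/p$ is nonincreasing, and

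$$1-\frac y{s(p)}\le\frac{T(q(p)+y)}p\le \mathrm e^{-y/s(p)},\qquad y\ge0.\tag{2}$$

Taking $p=1$ gives $s^2(1)/3\le\sigma_n^2\le2s^2(1)$. In particular, $\rho\le2\sigma_n$ for $M\ge2D$. The two monotonicity properties also give

$$J(a/t,\min\{1,tb\})\le7t^2J(a,b),\qquad t\ge1,\quad 2a\le b\le1.\tag{3}$$

We use one form of Fano's inequality. If $\mathbf W$ is Gaussian with covariance $\tau^2\mathbf I$ on an affine space of dimension $D'$, then every ball of radius $r$ has probability at most $(r\sqrt{\mathrm e/D'}/\tau)^{D'}$. Hence, any estimate based on $Y$ satisfies

$$I(\mathbf W;Y)+\log2\ge\mathbb P\big[\|\widehat{\mathbf w}-\mathbf W\|\le r\big]\,D'\log\frac{\tau\sqrt{D'}}{r\sqrt{\mathrm e}}.\tag{4}$$

## IV. Accuracy of data-selective Volterra filters

We first prove the lower bound. Then we analyze the DS-VNLMS recursion and apply the analysis to unknown and known noise distributions.

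**Theorem 1 (Limit of data selection).** *Let $2D\le M\le K$. If a data-selective filter attains the error $r$ with $M$ updates, then $r\ge c\rho(K,M)$, even if the filter knows $f$.*

*Proof.* Put $a=1/(100Q)$ and $b=M/K$. We first remove the edge of the noise distribution. Define

$$\chi(p)=\min\{1,(2p/a-1)_+\},\qquad g_0(t)=f(t)\chi^2(T(|t|)).$$

The function $g_0\le f$ is Lipschitz and compactly supported, and its mass is at least $1-a$. With $p=T(|t|)$, both $|f'|/f$ and half the magnitude of the derivative of $\chi(T(|t|))$ are at most $1/s(p)$. Thus, $g_0'^2/g_0$ is at most $25f/s^2(p)$ for $a/2<p\le b$, and at most $g_0/s^2(b)$ for $p>b$. The density $g=g_0/\int g_0$ therefore satisfies, for every Borel set $\mathcal A$,

$$\int_{\mathcal A}\frac{g'^2}g\le\frac{g(\mathcal A)}{s^2(b)}+50J(a/2,b).$$

Suppose that a sample with noise density $g$ is recorded only when its noise falls in $\mathcal A$. Its Fisher information for the location is

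$$j(\mathcal A)=\int_{\mathcal A}\frac{g'^2}g+\frac{(\int_{\mathcal A}g')^2}{1-g(\mathcal A)},$$

where $0/0=0$. If $g(\mathcal A)\le1/2$, the Cauchy–Schwarz inequality bounds the second term by the first. Otherwise, we use $j(\mathcal A)\le j(\mathbb R)$. In both cases,

$$j(\mathcal A)\le\frac{2g(\mathcal A)}{s^2(b)}+100J(a/2,b).\tag{5}$$

Draw the system $\mathbf W$ from $\mathcal N(\mathbf 0,\tau^2\mathbf I)$, with $D\tau^2=\rho^2/100$. Then $\|\mathbf W\|\le\sigma_n$ with probability at least $0.96$, so the filter succeeds with probability at least $0.48$.

Generate the noise from the mixture $f=g_0+(f-g_0)$, and call an iteration *exceptional* if it uses the second component. With probability at least $0.98$, there are at most $D/2$ exceptional iterations. On this event, condition on the input, the seed, the exceptional times and noise values, and the projection of $\mathbf W$ onto the span of the exceptional regressors. The exceptional outputs are now known. The system remains Gaussian on an affine space of dimension $D'\ge D/2$, and the other noise samples are i.i.d. with density $g$.

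The likelihood $\mathcal L_Y(\mathbf w)$ is bounded and Lipschitz in $\mathbf w$. Apply the Gaussian logarithmic Sobolev inequality [16], $\operatorname{Ent}(\mathcal L)\le\frac{\tau^2}2\mathbb E[\|\nabla\mathcal L\|^2/\mathcal L]$, and integrate over the records. We obtain

$$I(\mathbf W;Y)\le\frac{\tau^2}2\,\mathbb E\|\nabla\log\mathcal L_Y(\mathbf W)\|^2.$$

The scores of successive iterations are martingale differences, and the update probabilities sum to at most $M$. Hence, by (5),

$$I(\mathbf W;Y)\le\frac{\tau^2\kappa D}2\left(\frac{2M}{s^2(b)}+100KJ(a/2,b)\right)\le CD.$$

The last step uses $M/s^2(b)\le2KJ(b/2,b)$ and (3). If $r<c\rho$ with $c$ small, then (4) bounds the conditional success probability by $1/4$. The overall success probability is at most $0.27$, which is a contradiction. ∎

The two limits in (1) can be read from this proof. The $M$ samples with the largest noise magnitudes carry the most information. The most extreme samples, of order $D$ in number, may carry infinite Fisher information, but each can determine only one direction.

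We now turn to the algorithm. Let $\psi_\gamma(e)=\operatorname{sign}(e)(|e|-\gamma)_+$, and let $\psi=\sum_j\omega_j\psi_{\gamma_j}$ be a convex combination of such functions. With $e(k)=d(k)-\mathbf w^T(k)\mathbf x(k)$, consider

$$\mathbf w(k+1)=\mathbf w(k)+\frac{\mu}{\alpha(k)}\psi(e(k))\mathbf x(k),\qquad\alpha(k)=\|\mathbf x(k)\|^2+D.\tag{6}$$

One threshold and $\mu=1$ give the DS-VNLMS recursion of [3], [4], with regularization $D$. In general, an update occurs only when $|e(k)|$ exceeds the smallest threshold.

Write $\widetilde{\mathbf w}(k)=\mathbf w_*-\mathbf w(k)$ and $\widetilde e(k)=\widetilde{\mathbf w}^T(k)\mathbf x(k)$. For $0<\mu\le1$, the effective step size $\overline\mu(k)=\mu\psi(e(k))/e(k)$ lies in $[0,1]$. Expanding the square as in [4] gives, for arbitrary signals,

$$\|\widetilde{\mathbf w}(k+1)\|^2+\frac{\overline\mu(k)}{\alpha(k)}\widetilde e^2(k)\le\|\widetilde{\mathbf w}(k)\|^2+\frac{\overline\mu(k)}{\alpha(k)}n^2(k).\tag{7}$$

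Thus, (6) keeps the local and global robustness of the original algorithm, however its parameters vary.

A *block* with parameters $(\psi,\mu,\widehat p)$ consists of $H=\lceil AD/(\mu\widehat p)\rceil$ iterations of (6), where $A$ is a large constant depending on $\kappa$. Put

$$\overline p=\sum_j\omega_jT(\gamma_j),\qquad V=\mathbb E\psi^2(n),\qquad\Psi(t)=\mathbb E\psi(n+t).$$

For one threshold, $\Psi_\gamma(t)=\int_0^tG_\gamma$, where $G_\gamma(t)=\mathbb P[|n+t|>\gamma]$. By symmetry and unimodality, $G_\gamma$ is even and nondecreasing in $|t|$. Consequently, $t\Psi(t)\ge\overline p\,t^2$.

**Lemma 2 (Convergence over a block).** *Suppose that $\mu\le1/2$ and $\widehat p/8\le\overline p\le2\widehat p$. Number the iterations of a block from zero. Conditionally on its past,*

$$\mathbb E\|\widetilde{\mathbf w}(H)\|^2\le\frac{\|\widetilde{\mathbf w}(0)\|^2}{32}+\frac{C\mu V}{\overline p},\tag{8}$$

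$$\mathbb E\sum_{k<H}\widetilde e(k)\Psi(\widetilde e(k))\le CD\left(\frac{\|\widetilde{\mathbf w}(0)\|^2}\mu+\frac V{\overline p}\right).\tag{9}$$

*Proof.* Let $\xi_k=\mathbb E\|\widetilde{\mathbf w}(k)\|^2$, $b_k=\mathbb E[\widetilde e(k)\Psi(\widetilde e(k))]$, and $\Sigma=\sum_{k<H}b_k$. Since $\psi$ is odd, nondecreasing, and 1-Lipschitz,

$$\mathbb E\psi^2(n+t)\le2V+2t\Psi(t).\tag{10}$$

Square the recursion for $\widetilde{\mathbf w}$, average over $n(k)$, and use $D\le\alpha(k)\le2\kappa D$. This gives

$$\xi_{k+1}\le\xi_k-\frac{\mu b_k}{2\kappa D}+\frac{2\mu^2V}D.\tag{11}$$

Hence, $\Sigma\le2\kappa D\xi_0/\mu+4\kappa\mu VH$, which proves (9).

For $k\ge L-1$, the vector $\mathbf v=\widetilde{\mathbf w}(k-L+1)$ is $\mathcal F_{k-L}$-measurable, and

$$\mathbf v^T\mathbf x(k)=\widetilde e(k)+\sum_{i=1}^{L-1}\frac{\mu\psi(e(k-i))}{\alpha(k-i)}\mathbf x^T(k-i)\mathbf x(k).$$

Lemma 1 and Hölder's inequality give $\mathbb E[|\mathbf v^T\mathbf x(k)|\mid\mathcal F_{k-L}]\ge\|\mathbf v\|/\sqrt\kappa$. Bound the sum by the conditional Cauchy–Schwarz inequality and Lemma 1. After squaring, averaging, and using (10), we get

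$$\frac{\xi_{k-L+1}}\kappa\le\frac{2b_k}{\overline p}+\frac{4\kappa L\mu^2}D\sum_{i=1}^{L-1}(V+b_{k-i}).$$

Sum over $k$, using $L^2\le2D$ and $H\ge2L$. With $C$ independent of $A$,

$$\min_{k<H}\xi_k\le C\left(\frac\Sigma{\overline pH}+\mu^2V\right)\le C\left(\frac{\xi_0}A+\frac{\mu V}{\overline p}\right).$$

By (11), $\xi_H\le\min_{k<H}\xi_k+2\mu^2VH/D$. Choosing $A$ large proves (8). ∎

The next lemma shows that the energy in (9) also controls the updates caused by coefficient error.

**Lemma 3 (Update probability).** *If $\gamma=q(p)$ and $s=s(p)$, then, for all $t$,*

$$G_\gamma(t)-p+\frac{|\Psi_\gamma(t)|}s\le\frac p{100}+\frac{Ct\Psi_\gamma(t)}{s^2}.$$

*Proof.* Take $t\ge0$. We have $G_\gamma(t)\le2\mathbb P[n>\gamma-t]$, and the hazard rate is at most $1/s$ to the left of $\gamma$. Thus, $G_\gamma(t)\le p\mathrm e^{t/s}$, which settles the case $t\le s/400$.

For $s/400<t\le s$, we have $G_\gamma(t)\le\mathrm ep\le C\Psi_\gamma(t)/s$. For $t>s$, the hazard bound gives $G_\gamma(t)\le2\mathrm eG_\gamma(t-s)\le2\mathrm e\Psi_\gamma(t)/s$. In both cases, use $1\le400t/s$. ∎

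A *ladder* with constant $\Gamma$ is a list of triples $(\gamma_j,\widehat p_j,\widehat s_j)$, $0\le j\le j_*$, with $\gamma_0=0$, such that $p_j=T(\gamma_j)$ and $s_j=s(p_j)$ satisfy

$$\frac14\le\frac{p_{j+1}}{p_j}\le\mathrm e^{-1/6},\qquad\frac12\le\frac{\widehat p_j}{p_j}\le2,\qquad\frac13\le\frac{\widehat s_j}{s_j}\le3,\qquad\frac1Q\le p_{j_*}\le\frac\Gamma Q.\tag{12}$$

Given a ladder, the *refinement period* keeps the indices with $\widehat p_j\le\beta M/K$, where $\beta=\varepsilon/100$. Over these indices, it sets

$$S=\sum_j\widehat s_j^{\,-2},\qquad\omega_j=\widehat s_j^{\,-2}/S,\qquad\widehat p=\sum_j\omega_j\widehat p_j.$$

It then runs the blocks $(\psi,2^{-t},\widehat p)$, $t=1,2,\dots$, for as long as they fit into $K/2$ iterations.

**Lemma 4 (Refinement).** *Suppose that the refinement period starts with a ladder and with $\|\widetilde{\mathbf w}\|\le\Gamma s_{j_*}$, and that $CD\le M\le K$. With probability at least $1-\varepsilon/2$, it makes at most $M/2$ updates and ends with $\|\widetilde{\mathbf w}\|\le C\rho(K,M)$. Here the constants may also depend on $\Gamma$.*

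*Proof.* Let $\Phi=\sum_jp_j/s_j^2$, summed over the kept indices. Every index with $p_j\le\beta M/(2K)$ is kept, including $j_*$. Since $J(p_j,p_{j-1})\le4p_j/s_j^2$, inequality (3) gives $Q\Phi\ge c\rho^{-2}$. Also, $\overline p\asymp\Phi/S$.

For $j\le l$, (2) gives $\gamma_l-\gamma_j\le s_j\log(p_j/p_l)$. Therefore,

$$\frac{\mathbb E[\psi_{\gamma_j}(n)\psi_{\gamma_l}(n)]}{s_j^2s_l^2}\le\frac{p_l\,(2+\log(p_j/p_l))}{s_js_l}\le C\mathrm e^{-c(l-j)}\frac{\sqrt{p_jp_l}}{s_js_l}.$$

Summing over $j,l$ gives $V\le C\Phi/S^2$, so $V/\overline p\le C/S$.

Let $t_*$ be the number of blocks, possibly zero. Since $Q\overline p\ge1$, we have $2^{t_*}\asymp Q\overline p\le M/D$. At least half of the total weight lies on indices with $p_j\le2\overline p$. By (12), there are at most $C(1+t_*)$ such indices, and each has weight at most $9/(Ss_{j_*}^2)$. Thus, $Ss_{j_*}^2\le C(1+t_*)$.

By (8), the mean-square deviation $\xi_t$ after block $t$ satisfies

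$$S\xi_t\le C(1+t_*)32^{-t}+C2^{-t}.$$

In particular, $\xi_{t_*}\le C/(Q\overline pS)\le C\rho^2$.

Apply Lemma 3 to the smallest kept threshold, whose tail probability is at most $2\beta M/K$. The conditional probability of an update is at most $4\beta M/K+CS\,\widetilde e\,\Psi(\widetilde e)$. By (9), the expected number of updates is at most

$$2\beta M+CD\sum_{t=1}^{t_*}(2^tS\xi_{t-1}+1)\le2\beta M+CD\log(M/D)\le3\beta M.$$

Two applications of Markov's inequality finish the proof. ∎

It remains to supply a ladder and a sufficiently accurate starting point with few updates.

### A. Unknown noise distribution: time-varying thresholds

The following algorithm learns the ladder from its own updates. It uses a small constant $\eta>0$, depending only on $\kappa$ and $\varepsilon$.

1. Start at $\mathbf w=\mathbf 0$ and run $\lceil\log Q\rceil$ blocks $(\psi_0,\eta,1)$.
2. Set $\gamma_0=0$ and $\widehat p_{-1}=1$. For $j=0,1,\dots$, run the block $(\psi_{\gamma_j},\mu_j,\widehat p_{j-1})$, where
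$$\mu_j=\frac\eta{\log Q}+\frac1{\sqrt{Q\widehat p_{j-1}}}.$$
Let $H_j$ be its length, $U_j$ its number of updates, and $\Lambda_j=\sum_k(|e(k)|-\gamma_j)_+$ its total overshoot. Set
$$\widehat p_j=U_j/H_j,\qquad\widehat s_j=\Lambda_j/U_j,\qquad\gamma_{j+1}=\gamma_j+\widehat s_j/2.$$
Stop at the first index $j_*$ with $\widehat p_{j_*}\le1/(\eta^2Q)$.
3. Run the refinement period.

In words, the threshold is repeatedly raised by half of the average overshoot. The algorithm halts if some $U_j=0$, if $j$ exceeds $7\log Q$, or if it runs out of iterations or updates.

**Theorem 2 (Optimality with unknown noise).** *If $CD\log^2Q\le M\le K$, this algorithm attains the error $C\rho(K,M)$ with $M$ updates, for every even log-concave $f$. It uses no information about $f$, stores $O(D+\log Q)$ numbers, and satisfies the robustness inequality (7).*

*Proof.* The hypothesis makes $Q$ as large as needed. We analyze Steps 1 and 2 without the resource limits and check the limits at the end. Until then, constants do not depend on $\eta$.

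For $p=p_j$, $s=s_j$, and $H=H_j$, write $\mathbb E|\psi_{\gamma_j}(n)|=p\overline s$. By (2), $s/2\le\overline s\le s$ and $V\le2ps^2$. Call block $j$ *good* if $U_j$ and $\Lambda_j$ are within 10% of $pH$ and $p\overline sH$, respectively.

After a good block, $s_j/3\le\widehat s_j\le3s_j/2$. By (2), the first three conditions of (12) then hold at $j$. Moreover, $s_{j+1}\ge s_j/4$, and Lemma 2 applies to the next block.

Let $\mathcal E_j$ be the event that block $j$ is run and all earlier blocks are good. On this event, $\widehat p_{j-1}>1/(\eta^2Q)$. Since the $p_j$ decrease geometrically, $j\le7\log Q$ on $\mathcal E_j$, and

$$\sum_j1_{\mathcal E_j}\mu_j\le C\eta.\tag{13}$$

Let $E_j$ and $E_j'$ be the values of $\|\widetilde{\mathbf w}\|^2/s_j^2$ at the start and at the end of block $j$. On $\mathcal E_j$, we have $pH\asymp D/\mu_j$. Thus, by (9), the sum $X=\sum_k\widetilde e(k)\Psi(\widetilde e(k))/s^2$ has conditional mean at most $CpH(E_j+\mu_j)$.

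Decompose $U_j$ and $\Lambda_j/s$ into their sums of conditional means and their martingale parts. Monotonicity of $\psi$ gives $\big|\mathbb E|\psi(n+t)|-\mathbb E|\psi(n)|\big|\le|\Psi(t)|$. By Lemma 3, the two sums of conditional means differ from $pH$ and $pH\overline s/s$ by at most $pH/100+CX$. By Lemma 3 and (10), the martingale parts have variance at most $CpH(1+E_j)$. The inequalities of Markov and Chebyshev give

$$\mathbb P[\text{block }j\text{ is not good}\mid\text{its past}]\le C(E_j+\mu_j)\quad\text{on }\mathcal E_j.\tag{14}$$

By (8), Step 1 ends with mean-square deviation at most $(32^{-\log Q}Q^2+C\eta)\sigma_n^2$. Hence, $\mathbb EE_0\le C\eta$. In Step 2, (8) gives

$$\mathbb E[1_{\mathcal E_{j+1}}E_{j+1}]\le16\,\mathbb E[1_{\mathcal E_j}E_j']\le\tfrac12\mathbb E[1_{\mathcal E_j}E_j]+C\,\mathbb E[1_{\mathcal E_j}\mu_j].$$

Summing and using (13), we get $\sum_j\mathbb E[1_{\mathcal E_j}(E_j+E_j')]\le C\eta$. By (14) and Markov's inequality, with probability at least $1-C\eta$, all blocks are good and Step 2 ends with $\|\widetilde{\mathbf w}\|\le s_{j_*}$.

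On this event, the stopping rule gives $1/Q\le p_{j_*}\le2/(\eta^2Q)$, so we have a ladder with $\Gamma=2/\eta^2$. Step 2 takes at most $C\sum_jD\sqrt{Q/\widehat p_{j-1}}\le C\eta K$ iterations and at most $C\sum_jD/\mu_j\le CD\log^2Q/\eta$ updates. Step 1 takes at most $CD\log Q/\eta$ iterations.

Choose $\eta$ small, and then choose the constant in the hypothesis large. With probability at least $1-\varepsilon/2$, the two steps succeed within $K/2$ iterations and $M/2$ updates. Lemma 4 completes the proof. ∎

By Theorems 1 and 2, in this range of $M$, neither knowledge of the noise nor a more elaborate selection rule improves the error by more than a constant factor.

### B. Known noise distribution

Lemma 2 guarantees a fixed reduction of the error for every $O(D)$ updates. When many samples are available, a filter can do better by waiting for a sample that contradicts almost all the remaining candidate systems. Put $q_*=q(1/Q)$ and $s_*=s(1/Q)$.

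We use two standard facts about a real random variable with a log-concave density [17]. It exceeds its mean with probability at least $1/\mathrm e$, and its density is at most the reciprocal of its standard deviation.

**Lemma 5 (One search stage).** *Assume $Q\ge L^2$. Suppose that $\mathbf w_0$ is known and $\|\mathbf w_*-\mathbf w_0\|\le R\le Q\sigma_n$, where $R=\lambda^{72}s_*$ and $\lambda\ge C$. There is a data-selective filter that uses at most $CK/\lambda$ iterations, makes at most $CD$ updates on average, and returns a point within $R/\lambda$ of $\mathbf w_*$ with probability at least $1-C/\lambda$.*

*Proof.* Set $r=R/\lambda$, $\Delta=R/\lambda^4$, and $p=\lambda^{11}/Q$. Since $s_*\ge s(1)/Q$, we have $R/s_*\le Q^3$ and $\lambda^{24}\le Q$. Therefore,

$$p\le\frac1{2L},\qquad\mathbb P[n>q_*-\Delta]\ge\min\Big\{\frac12,\frac\Delta{2Qs_*}\Big\}\ge p.\tag{15}$$

Multiply each pair $(\mathbf x(k),d(k))$ by a fresh random sign. This makes the regressor symmetric and preserves the noise model. Below, $\mathbb E_{\mathbf x}$ and $\mathbb P_{\mathbf x}$ refer to an independent regressor.

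*The filter.* It keeps a log-concave probability density $\pi_k$, initially uniform on the ball of radius $2R$ about $\mathbf w_0$. We write $\pi_k(\cdot)$ for an average under this density and $\overline{\mathbf w}_k$ for its mean. Define $h_k(\mathbf x)$ by

$$\pi_k(\ell_{k,\mathbf x})=\frac1\lambda,\qquad\ell_{k,\mathbf x}(\mathbf v)=\exp\Big(-\frac{(h_k(\mathbf x)-\mathbf v^T\mathbf x)_+}\Delta\Big),$$

and let

$$m_k(\mathbf v)=\frac1{4R}\mathbb E_{\mathbf x}\big(\mathbf v^T\mathbf x-h_k(\mathbf x)-\Delta\big)_+.$$

The filter idles for $L$ iterations and then runs for $H=\lceil K/\lambda\rceil$ iterations. It updates when $d(k)>h_k(\mathbf x(k))+q_*$. With $u_k$ the indicator of an update, it sets

$$\pi_{k+1}=Z_k^{-1}\,\pi_k\,\ell_{k,\mathbf x(k)}^{\,u_k}\,\mathrm e^{-pm_k^2},$$

where $Z_k$ is the normalizing constant. Both multipliers are log-concave. Between updates, the density evolves with the clock alone. The output is $\overline{\mathbf w}_k$ at a uniformly chosen iteration.

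*The number of updates.* Since $\pi_k[\mathbf v^T\mathbf x\ge h_k(\mathbf x)]\le1/\lambda<1/\mathrm e$, we have $h_k(\mathbf x)\ge\overline{\mathbf w}_k^T\mathbf x$. Thus, on the initial ball, the Cauchy–Schwarz inequality gives

$$m_k^2(\mathbf v)\le\mathbb P_{\mathbf x}[\mathbf v^T\mathbf x>h_k(\mathbf x)+\Delta]\le1.$$

Denote this probability at $\mathbf v=\mathbf w_*$ by $a_k$, and let $U=\sum_ku_k$. Considering the two values of $u_k$ separately, we get

$$-\log Z_k\ge u_k(\log\lambda-1)+\frac p2\pi_k(m_k^2).\tag{16}$$

The product of the $Z_k$ is the average of all the multipliers' product under the initial density. Restrict this average to the ball of radius $R/\lambda^5$ about $\mathbf w_*$, and apply Jensen's inequality. On that ball, $|(\mathbf v-\mathbf w_*)^T\mathbf x(k)|$ has mean at most $\sqrt\kappa R/\lambda^5\le\Delta$, and $m_k^2(\mathbf v)\le2a_k+2\lambda^{-10}$. At an update, $h_k(\mathbf x(k))-\mathbf w_*^T\mathbf x(k)<n(k)-q_*$. Hence,

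$$-\sum_k\log Z_k\le D\log(2\lambda^5)+U+\sum_k\frac{(n(k)-q_*)_+}\Delta+2p\sum_ka_k+4D.\tag{17}$$

By (2), the sum involving the noise has mean at most $Ks_*/(Q\Delta)\le D$.

To bound $\sum_ka_k$, let $h_k'$ be the function that would be in force at time $k$ if the preceding $L-1$ iterations contained no update. Because of the idle period, it is $\mathcal F_{k-L}$-measurable and hence independent of $\mathbf x(k)$. It differs from $h_k$ at no more than $LU$ iterations. Replacing $h_k$ by $h_k'$, and then changing back, gives

$$\mathbb E\sum_ka_k\le2L\,\mathbb EU+\mathbb E\,\#\{k:\mathbf w_*^T\mathbf x(k)>h_k(\mathbf x(k))+\Delta\}.$$

By (15), each iteration in the last set produces an update with conditional probability at least $p$. Since $2Lp\le1$, we obtain $p\,\mathbb E\sum_ka_k\le2\,\mathbb EU$. For large $\lambda$, (16) and (17) now imply

$$\mathbb EU\le CD,\qquad p\,\mathbb E\sum_k\big(a_k+\pi_k(m_k^2)\big)\le CD\log\lambda.\tag{18}$$

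*The accuracy.* We claim that

$$\|\overline{\mathbf w}_k-\mathbf w_*\|>r\quad\Longrightarrow\quad a_k+\pi_k(m_k^2)\ge c\lambda^{-8}.\tag{19}$$

Drop the index $k$. By symmetry, Lemma 1, and the Paley–Zygmund inequality, $(\mathbf w_*-\overline{\mathbf w})^T\mathbf x\ge r/2$ with probability at least $1/(4\kappa)$. If $a\ge1/(8\kappa)$, the claim holds. Otherwise, $h(\mathbf x)\ge\overline{\mathbf w}^T\mathbf x+r/4$ with probability at least $1/(8\kappa)$.

Fix such an $\mathbf x$, and let $\theta=\mathbf v^T\mathbf x$ with $\mathbf v\sim\pi$. The definition of $h=h(\mathbf x)$ gives

$$\pi[\theta>h-r/8]\ge\frac1\lambda-\mathrm e^{-\lambda^3/8}\ge\frac1{2\lambda}.$$

Thus, the variance of $\theta$ is at least $r^2/(128\lambda)$, and its density is at most $\lambda/r$. With $y=r/(4\lambda^2)\ge2\Delta$, the same definition gives

$$\pi[\theta>h+y]\ge\frac1\lambda-\frac{(y+\Delta)\lambda}r\ge\frac1{2\lambda}.$$

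Hence, $\pi((\theta-h-\Delta)_+)\ge r/(16\lambda^3)$. Averaging over $\mathbf x$ gives $\pi(m)\ge c\lambda^{-4}$, which proves (19).

Finally, $pH\ge\lambda^{10}D$. By (18) and (19), the output is farther than $r$ from $\mathbf w_*$ with probability at most $C\lambda^{-2}\log\lambda\le C/\lambda$. ∎

**Theorem 3 (Optimality with known noise).** *Assume that $f$ is known and $Q\ge L^2$.*

*(a) Every error $r$ with $Cs_*\le r\le Q\sigma_n$ is attained with $CD\log\dfrac{9\log Q}{\log(r/s_*)}$ updates.*

*(b) If $CD\log\log Q\le M\le K$, then the error $C\rho(K,M)$ is attained with $M$ updates.*

*Proof.* Start with the center $\mathbf 0$ and the radius $R_0=Q\sigma_n$. While $R_i>r$, apply Lemma 5 with $\lambda_i=(R_i/s_*)^{1/72}$, and set $R_{i+1}=R_i/\lambda_i$. Each stage multiplies $\log(R_i/s_*)$ by $71/72$, and its initial value is at most $3\log Q$. Thus, the number of stages is at most $72\log(9\log Q/\log(r/s_*))$.

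If $r/s_*$ is large, the $\lambda_i$ decrease at least by a factor of two, so $\sum_i1/\lambda_i\le2(s_*/r)^{1/72}$. The stages then fit into $K/2$ iterations, and they all succeed with probability at least $1-\varepsilon/4$. Apply Markov's inequality to the updates of the stages that start from a valid center. Stopping at the budget in (a) then adds at most $\varepsilon/4$ to the failure probability. This proves (a), with failure probability $\varepsilon/2$.

For (b), use (a) with $r=Cs_*$, which costs at most $M/2$ updates. Then apply Lemma 4 to the exact ladder $p_j=2^{-j}$, ended where $1/Q\le p_{j_*}<2/Q$. ∎

### C. Number of updates under uniform noise

Uniform noise is the basic bounded-noise model of set-membership filtering. By scaling, we take the bound equal to one. Then $s(p)=p$ and $\rho\asymp1/Q$ for every $M\ge2D$, so Theorem 1 alone does not rule out full accuracy with $O(D)$ updates. The next theorem rules it out.

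**Theorem 4 (Update complexity).** *Let the noise be uniform on $[-1,1]$, and let $C/Q\le r\le Q^{-1/2}$. Every data-selective filter that attains the error $r$ with $M$ updates satisfies*

$$M\ge cD\log\frac{\log Q}{\log(Qr)}.\tag{20}$$

*If $Q\ge L^2$, a number of updates of this order is also sufficient.*

*Proof.* Sufficiency is Theorem 3(a) with $s_*=1/Q$. For necessity, note that $Q$ is large, and that we may assume $M\le D\log\log Q$.

Draw the system $\mathbf W$ from $\mathcal N(\mathbf 0,\mathbf I/(100D))$. The filter succeeds with probability at least $1/4$. All mutual informations below are conditioned on the input and the seed. Let $\mathcal K_{\rm up}$ be the set of updates, and define

$$\zeta_k=1-|n(k)|,\qquad v_k=\log(1+Q\zeta_k),$$

$$z_0=\max\Big\{\tfrac54\log(Qr),\sqrt{\log Q}\Big\},\qquad z_1=\log Q.$$

We will show that

$$\mathbb E\sum_{k\in\mathcal K_{\rm up}}v_k1\{v_k\le z\}\ge cDz\qquad\text{for every }z\in[z_0,z_1].\tag{21}$$

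Integrate (21) against $dz/z^2$. Each update contributes at most $v_k\int_{v_k}^\infty dz/z^2=1$, so $M\ge cD\log(z_1/z_0)$. Since $1\le\log(Qr)\le\frac12\log Q$, this implies (20).

To prove (21), put $R=\mathrm e^{0.9z}/Q$ and $b=3R\sqrt{\log Q}$. For large $Q$, we have $2b\le1$ and $1+2bQ\le\mathrm e^z$. Let $\mathbf W'$ be $\mathbf W$ plus an independent centered Gaussian vector with covariance $R^2\mathbf I/(\kappa D)$. The filter does not see $\mathbf W'$, so its behavior does not depend on $z$.

Given $\mathbf W'$, the system is isotropic Gaussian with variance at least $R^2/(2\kappa D)$ per coordinate. Since $\log(R/r)\ge z/10$, inequality (4) gives

$$I(\mathbf W;Y\mid\mathbf W')\ge cDz.\tag{22}$$

Next, we bound the information in iteration $k$. Let $\mathcal H$ consist of the input, the seed, $\mathbf W'$, and $Y_0,\dots,Y_{k-1}$. Write $\theta=\mathbf W^T\mathbf x(k)$ and $\theta'=\mathbf W'^T\mathbf x(k)$. Given the input, $\theta-\theta'$ is centered Gaussian with variance at most $R^2$, so $\mathbb P[|\theta-\theta'|>b]\le2Q^{-4}$.

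Let $\phi$ be the density of $d(k)$ given $\mathcal H$. Consider the reference measure with unit mass on the blank symbol and with the following density on $\mathcal A_k$:

$$\nu(t)=\phi(t)+\tfrac121\{|t-\theta'|\le1-b\}+Q^{-1}\mathrm e^{-|t-\theta'|}.$$

When $|\theta-\theta'|\le b$, the middle term is bounded by the density of $d(k)$ given $\theta$. Hence, $\mathbb E\nu(\mathcal A_k)\le2\mathbb P[k\in\mathcal K_{\rm up}]+C/Q$.

Mutual information is at most the average divergence from any reference distribution. Normalize the reference measure and use $\log(1+t)\le t$. The blank symbol makes a nonpositive contribution, so

$$I(\mathbf W;Y_k\mid\mathcal H)\le\mathbb E\big[1\{k\in\mathcal K_{\rm up}\}\,\iota\big]+\mathbb E\nu(\mathcal A_k),\qquad\iota=-\log(2\nu(d(k))).$$

There are three cases.

(i) If $|\theta-\theta'|>b$, then $\iota\le\log Q+1+|\theta-\theta'|$. This case contributes at most $C/Q$.

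(ii) If $|\theta-\theta'|\le b$ and $\zeta_k>2b$, then $|d(k)-\theta'|\le1-b$, so $\iota\le0$.

(iii) If $|\theta-\theta'|\le b$ and $\zeta_k\le2b$, then $v_k\le z$. Suppose that $n(k)>0$; the other sign is symmetric. The interval $[d(k)-1,d(k)+1]$ contains $[\theta,\theta'+b]$. Let $\Pi$ be the mass of $[\theta,\theta'+b]$ under the conditional law of $\theta$ given $\mathcal H$. Then $2\phi(d(k))\ge\Pi$. The probability integral transform gives $\mathbb P[\Pi\le t,\ \theta\le\theta'+b\mid\mathcal H]\le t$, and $n(k)$ is independent of $(\mathcal H,\theta)$. Therefore,

$$\mathbb E\big[(\iota-2v_k)_+;\text{ case (iii)}\big]\le\mathbb E\,\mathrm e^{-2v_k}=\int_0^1\frac{d\zeta}{(1+Q\zeta)^2}\le\frac1Q.$$

Summing over $k$ by the chain rule, we obtain

$$I(\mathbf W;Y\mid\mathbf W')\le2M+CD+2\,\mathbb E\sum_{k\in\mathcal K_{\rm up}}v_k1\{v_k\le z\}.$$

Since $M\le D\log\log Q$ and $z\ge\sqrt{\log Q}$, the first two terms are at most half of the right-hand side of (22). This proves (21). ∎

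Taking $r=C/Q$ shows that the full-data error is reached with $\Theta(D\log\log(K/D))$ updates, and not with fewer. In particular, the order of the condition on $M$ in Theorem 3(b) cannot be improved.

## V. Examples

Table I evaluates (1) for common noise models. The last three rows refer to the density $\frac a2(1-|t|)^{a-1}$ on $[-1,1]$, with constants depending on $a$. The entries are obtained by integration; we report no simulations.

**Table I.** Order of the optimal error, for $M$ in the range of Theorem 2 or Theorem 3(b).

| Noise | $s(p)$ | $\rho(K,M)$ |
|---|---|---|
| Laplace | $\sigma_n$ | $\sigma_n\sqrt{D/M}$ |
| Gaussian | $\sigma_n/\sqrt{\log(\mathrm e/p)}$ | $\sigma_n\sqrt{D/(M\log(\mathrm eK/M))}$ |
| Bounded, $a>2$ | $p^{1/a}$ | $(M/K)^{1/a}\sqrt{D/M}$ |
| Triangular, $a=2$ | $\sqrt p$ | $\sqrt{D/(K\log(M/D))}$ |
| Bounded, $1\le a<2$ | $p^{1/a}$ | $(D/K)^{1/a}$ |

For Laplace noise, no selection rule beats the use of the first $M$ samples by more than a constant factor. For Gaussian noise, selection gains only a logarithmic factor, and the full-data order of accuracy requires updates on a fixed fraction of the iterations.

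For bounded noise, there is a transition at $a=2$. Above it, a fixed fraction is again required. Below it, $O(D\log^2Q)$ updates give the full-data order of accuracy even when the noise is unknown. Thus, whether data can be discarded at little cost depends on the sharpness of the edge of the noise density, and boundedness alone is not enough.

## VI. Conclusions

We have characterized the trade-off between updates and accuracy in data-selective Volterra filtering by the tail integral (1). The lower bound holds for every selection rule. A DS-VNLMS algorithm attains it without knowing the noise and remains $l_2$-robust. With a known noise distribution, it is attained down to a budget of order $D\log\log(K/D)$, and uniform noise shows that this order is necessary.

The results assume a bounded i.i.d. input with a known distribution, and the constants have not been optimized. The search of Lemma 5 makes few updates, but we do not claim that it is cheap to compute. It remains open whether a filter that does not know the noise can attain (1) for budgets between $D\log\log(K/D)$ and $D\log^2(K/D)$.
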